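\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sN}{\mathsf N}
\newcommand{\sE}{\mathsf E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Symbolic Abstractions of Densely Coupled Unknown Networks]{Symbolic
Abstractions of Densely Coupled Unknown Networks: Near-Optimal Guarantees from
Random Samples under Bounded Interaction Order}
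\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many independent uniform samples are needed to construct, subsystem
by subsystem, a symbolic abstraction of an unknown network together with an
\emph{alternating bisimulation function}. The scenario-based guarantee of
Lavaei (2023) needs a number that is exponential in the number of neighbours of
a subsystem. We replace this exponent by the \emph{interaction order} $r$, the
number of coordinates that enter one additive term of the dynamics. Consider a
network on $[0,1]^n$ with $m$ inputs per subsystem and unknown topology, which
satisfies an incremental $\max$-type small-gain condition with Lipschitz
certificates. Suppose that each coordinate of its transition map is a sum of $K$
Lipschitz terms of order $r$, with known bounds on $K$, $r$ and the sum of the
Lipschitz constants. Then
$O\big(K^{\max\{1,2r/(r+2)\}}\eps^{-r}\log\frac{nmK}{\eps\beta}\big)$
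exact samples give precision $\eps$ with confidence $1-\beta$. For $r\ge2$,
$n\ge rK$ and small $\eps$, no method based on such samples does better, up to
logarithmic factors. Both bounds are cases of one formula, which gives the
trade-off between data and precision for every profile of interaction gains of
sum at most $1/2$. For $\cM$ scalar subsystems with all-to-all pairwise
coupling, the sample size drops from exponential to nearly linear in $\cM$.
\end{abstract}

\maketitle

\section{Introduction}

In thermal, electrical and biological networks, a component may be influenced by
many others, and often neither the coupling laws nor the list of neighbours is
available. Formal synthesis for such networks has to cope with a large
continuous state set and with the lack of a model at the same time.

Symbolic abstractions address the first difficulty by replacing the dynamics
with a finite transition system. If the two are approximately bisimilar, the
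abstraction is \emph{complete}: controllers can be carried in both directions
with a known error \cite{Tab09}. Under small-gain conditions, a complete
abstraction of a network can be assembled from abstractions of its subsystems
\cite{SZ19}.

For the second difficulty, Lavaei \cite{Lav23}, building on \cite{LF22}, obtains
an \emph{alternating pseudo-bisimulation function} (APBF) for each unknown
subsystem from a scenario program. These functions are then composed into an
\emph{alternating bisimulation function} (ABF) for the network, valid with a
prescribed confidence \cite[Theorems 5.1 and 6.1]{Lav23}. The samples have to
fill the joint state set of a subsystem and all its neighbours. If this set has
dimension $n_i+p_i$, precision $\eps$ costs at least of order
$\eps^{-2(n_i+p_i)}$ samples with the constants given there
(Remark~\ref{rem:source}). In a dense network, or when any subsystem might be a
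neighbour, $n_i+p_i$ is the dimension of the whole network, and the
decomposition saves no data.

The contribution of this article is a guarantee of the same form whose cost is
governed by the order and the strength of the interactions. We work with state
sets that are cubes, independent uniform samples, and known bounds on the
Lipschitz constants $\lambda_1,\lambda_2,\dots$ of the interactions of order at
most $r$. It need not be known which coordinates interact. With
$\psi(s)=\min\{s,s^{r/(r+2)}\}$ and a free parameter $\tau$, the trade-off is
\begin{equation}\label{eq:intro}
\text{samples}\approx\sum_e\psi(\lambda_e/\tau)^2,\qquad
\text{precision}\approx\tau\sum_e\psi(\lambda_e/\tau).
\end{equation}
More precisely, we prove the following.
\begin{itemize}
\item[(i)] With exact measurements and no interactions of order above $r$, the
sample size in \eqref{eq:intro} suffices, up to logarithms, to validate APBF for
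all subsystems and all templates at once (Theorem~\ref{thm:apbf}). The theorem
also allows noise and a higher-order remainder, at an explicit extra cost. Under
an incremental small-gain condition with Lipschitz certificates, the validation
test has a solution, and the resulting ABF has the precision in \eqref{eq:intro}
up to a constant and an additive $O(\tau)$ (Section~\ref{sec:comp}).
\item[(ii)] For $r\ge2$ and every profile with $\sum_e\lambda_e\le1/2$, in a
network large enough to hold the interactions on disjoint coordinates, no
procedure using such samples improves on \eqref{eq:intro}, apart from a constant
in the precision and logarithms in the sample size (Theorem~\ref{thm:lower}).
\item[(iii)] For sums of $K$ terms of bounded total Lipschitz constant and
$r\ge2$, the two bounds give $K^{2r/(r+2)}\eps^{-r}$ up to logarithms. This is
subquadratic in $K$, and superlinear when $r\ge3$, because one strong
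interaction can hide many weak ones even in exact data.
\item[(iv)] The case $K=1$ imposes no additive structure, and covers the
Lipschitz networks of \cite{Lav23} with $r=\max_i(n_i+p_i)$. Here the exponent
of $1/\eps$ is halved and the neighbours need not be known. For fixed $m$ and
small $\eps$, the resulting order $\eps^{-r}\log\frac{n}{\eps\beta}$ is exact
(Theorem~\ref{thm:log}).
\end{itemize}
These are statements about data. We pass through a surrogate of the dynamics,
and we do not bound the cost of searching for APBF or of controller synthesis.

Among later works, the closest is \cite{SNL24}. It allows an unknown
interconnection map and, unlike ours, its guarantee is deterministic and uses no
small-gain condition. However, it tabulates transitions on a full grid of the
state and disturbance sets of each agent, so its cost is exponential in the
dimension of the disturbance. The abstractions of \cite{DSA21,CPM24} tolerate a
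set of violations of small probability, whereas an ABF must be valid at every
state. The complete abstractions of \cite{SMMGA26} require monotonicity. The
factored abstractions of stochastic systems in \cite{NMSA26} exploit
independence between successor coordinates and leave sparse dependence to future
work. See \cite{Survey26} for a survey. We know of no earlier guarantee for
complete abstractions of nonparametric, non-monotone networks whose sample size
is polynomial in the dimension of the disturbance.

Additive models have a long history outside control. Uniform recovery from
\emph{chosen} points is studied in \cite{DPW11,TKGK16,TV18}, and mean-square
recovery from \emph{noisy} random samples in \cite{RWY12,YT15}. Uniform recovery
of Boolean polynomials under noise is treated in \cite{DMVV26}. We need uniform
recovery of Lipschitz terms from random samples, down to zero noise. Our
estimator combines known devices: the Hoeffding decomposition \cite{Hoe48},
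multilevel estimation of a residual from fresh samples \cite{Kri17}, shrinkage
\cite{Don95}, and medians of means \cite{NY83}. The main lower bound uses
Assouad's method \cite{Tsy09}. The idea that many unresolved directions act like
noise also underlies \cite{BLLT20}.

\section{Discrete-Time Nonlinear Control Systems}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$. The symbol $\|\cdot\|$ is the maximum norm of a
vector and the supremum norm of a function, and $\|\cdot\|_2$ is the Euclidean
or $L^2$ norm. Lipschitz constants refer to $\|\cdot\|$. The scalar coordinates
of $x\in\R^n$ are $x^1,\dots,x^n$, and $x^A=(x^j)_{j\in A}$. The semidefinite
order is $\preceq$.

\subsection{Discrete-Time Nonlinear Control Systems}
We use the model of \cite{Lav23}, with box-shaped state sets rescaled to cubes.

\begin{definition}
An interconnected discrete-time nonlinear control system (dt-NCS)
$\Xi=\mathcal I(\Xi_1,\dots,\Xi_\cM)$ consists of subsystems
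$\Xi_i=(X_i,U_i,D_i,f_i)$, where $X_i=[0,1]^{n_i}$, the input set $U_i$ has at
most $m$ elements, $D_i=\prod_{j\ne i}X_j$, and
$f_i:X_i\times U_i\times D_i\to X_i$ is unknown. They evolve by
\[
x_i(k+1)=f_i(x_i(k),\nu_i(k),d_i(k)),\qquad d_i=(x_j)_{j\ne i}.
\]
We put $n=\sum_in_i$, $X=[0,1]^n$ and $U=\prod_iU_i$, and write
$f:X\times U\to X$ for the transition map of the network.
\end{definition}

A \emph{component} of $\Xi$ is a function $g:X\to[0,1]$ obtained by fixing
$\nu_i$ and taking one coordinate of $x\mapsto f_i(x_i,\nu_i,d_i)$. There are at
most $nm$ components.

\subsection{Symbolic Abstractions}
Fix finite sets $\hat X_i\subset X_i$ and quantizers
$\mathcal P_i:X_i\to\hat X_i$ with $\|\mathcal P_i(x_i)-x_i\|\le\sigma$. Let
$\hat D_i=\prod_{j\ne i}\hat X_j$. The usual abstraction has transition map
$\mathcal P_i\circ f_i$. Tabulating it already takes exponentially many
experiments, so we use a surrogate of $f_i$.

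\begin{definition}\label{def:abs}
Given $\tilde f_i:X_i\times U_i\times D_i\to X_i$, the symbolic abstraction of
$\Xi_i$ is $\hat\Xi_i=(\hat X_i,U_i,\hat D_i,\hat f_i)$ with
$\hat f_i=\mathcal P_i\circ\tilde f_i$. The interconnection of the $\hat\Xi_i$
is $\hat\Xi=(\hat X,U,\hat f)$.
\end{definition}

\section{Alternating (Pseudo-)Bisimulation Functions}

The next two notions are those of \cite{SZ19,Lav23}.

\begin{definition}\label{def:apbf}
A function $\cS_i:X_i\times\hat X_i\to[0,\infty)$ is an APBF between
$\hat\Xi_i$ and $\Xi_i$, with constants $\gamma_i>0$, $\mu_i\in(0,1)$ and
$\eta_i,\theta_i\ge0$, if for all $x_i,\hat x_i,\nu_i,d_i,\hat d_i$ and for
$y=f_i(x_i,\nu_i,d_i)$,
\begin{align}
\gamma_i\|x_i-\hat x_i\|^2&\le\cS_i(x_i,\hat x_i),\label{eq:apbf1}\\
\cS_i\big(y,\hat f_i(\hat x_i,\nu_i,\hat d_i)\big)&\le
\max\big\{\mu_i\cS_i(x_i,\hat x_i),\,\eta_i\|d_i-\hat d_i\|^2,\,\theta_i\big\}.
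\label{eq:apbf2}
\end{align}
\end{definition}

\begin{definition}
A function $\cV:X\times\hat X\to[0,\infty)$ is an ABF between $\hat\Xi$ and
$\Xi$, with constants $\gamma>0$, $\mu\in(0,1)$ and $\theta\ge0$, if for all
$x,\hat x,\nu$,
\[
\gamma\|x-\hat x\|^2\le\cV(x,\hat x),\qquad
\cV(f(x,\nu),\hat f(\hat x,\nu))\le\max\{\mu\cV(x,\hat x),\theta\}.
\]
Its \emph{precision} is $(\theta/\gamma)^{1/2}$.
\end{definition}

The set $\{\cV\le\theta\}$ may be empty, in which case the precision says
nothing. To compare sample sizes we therefore ask that it cover $X$.

\begin{definition}\label{def:eps}
An \emph{$\eps$-abstraction} of $\Xi$ consists of a finite set $\hat X\subset X$,
a map $\hat f:\hat X\times U\to\hat X$ and a relation
$\mathscr R\subseteq X\times\hat X$ with two properties. Every $x\in X$ is
related to some $\hat x$. If $x\mathscr R\hat x$, then $\|x-\hat x\|\le\eps$ and
$f(x,\nu)\,\mathscr R\,\hat f(\hat x,\nu)$ for all $\nu\in U$.
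\end{definition}

If $\cV$ is an ABF of precision $\eps$ and $\min_{\hat x}\cV(x,\hat x)\le\theta$
for all $x$, then $\mathscr R=\{\cV\le\theta\}$ gives an $\eps$-abstraction,
directly from the definitions.

\section{Data-Driven APBF}\label{sec:alg}

\subsection{Interaction Gains}
For $\ell\in\N$, partition $[0,1]$ into $2^\ell$ dyadic intervals. Products of
these intervals are \emph{cells} of level $\ell$. Let $\Pi_{j,\ell}$ average a
bounded function on $X$, in the variable $x^j$, over the interval containing
$x^j$. Thus $\Pi_{j,0}$ integrates $x^j$ out. For $A\subseteq\{1,\dots,n\}$ put
\[
\Pi_\ell=\prod_{j=1}^n\Pi_{j,\ell},\qquad
P_A=\prod_{j\in A}(I-\Pi_{j,0})\prod_{j\notin A}\Pi_{j,0}.
\]
These operators commute, and $g=\sum_AP_Ag$ is the Hoeffding decomposition. The
range $\cH_A$ of $P_A$ consists of the bounded functions of $x^A$ with zero
integral in each $x^j$, $j\in A$. The spaces $\cH_A$ are mutually orthogonal in
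$L^2(X)$.

The \emph{gain} $L_A(g)$ is the Lipschitz constant of $P_Ag$. Fix
$r\in\{1,\dots,n\}$ and write $L(g)=(L_A(g))_{1\le|A|\le r}$. Put
$a=r/(r+2)$ and $\psi(s)=\min\{s,s^a\}$. For a finite family
$\lambda=(\lambda_e)$ of nonnegative numbers, define
\[
\sN_\lambda(\tau)=\sum_e\psi(\lambda_e/\tau)^2,\qquad
\sE_\lambda(\tau)=\tau\sum_e\psi(\lambda_e/\tau).
\]
The following prior knowledge replaces the Lipschitz constants of \cite{Lav23}.

\begin{assumption}\label{as:gain}
All components are Lipschitz. Numbers $r$, $\mathscr L\ge1$, $\tau\in(0,1/2]$
and $\sN,\sE,\rho\ge0$ are known such that every component $g$ satisfies
\[
\max_{1\le|A|\le r}L_A(g)\le\mathscr L,\quad
\sN_{L(g)}(\tau)\le\sN,\quad \sE_{L(g)}(\tau)\le\sE,\quad
\Big\|\sum_{|A|>r}P_Ag\Big\|\le\rho .
\]
\end{assumption}

The assumption is invariant under permutations of the coordinates, so it does
not reveal the topology. Lemma~\ref{lem:classes} computes its constants for two
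classes of networks.

\subsection{Data and Scenario Programs}
A \emph{sample} is a uniformly distributed state $\bar x\in X$ together with a
measurement $y=g(\bar x)+w$ of each component $g$. Since $f_i$ depends on no
input other than $\nu_i$, a sample takes $m$ one-step transitions of the
network. It supplies each subsystem with one sample in the sense of
\cite{Lav23}. Samples are i.i.d., with $\EE[w\mid\bar x]=0$ and
$\EE[w^2\mid\bar x]\le\varsigma^2$ for a known $\varsigma$. They are
\emph{exact} if $\varsigma=0$.

For $1\le|A|\le r$ and $\ell\ge1$ let $\Delta_{A,\ell}=P_A(\Pi_\ell-\Pi_{\ell-1})$.
For Lipschitz $g$,
\begin{equation}\label{eq:blocks}
P_Ag=\sum_{\ell\ge1}\Delta_{A,\ell}\,g,\qquad
\|\Delta_{A,\ell}\,g\|\le2^{-\ell}L_A(g).
\end{equation}
Indeed, $\Pi_0P_A=0$ and $\Pi_\ell P_Ag\to P_Ag$ uniformly. The bound holds
because the children of a cell of level $\ell-1$ are translates of one another
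by vectors of norm at most $2^{-\ell}$.

Write $x^j\sim_\ell z^j$ if the two numbers lie in the same interval of level
$\ell$, and let
\[
k_{A,\ell}(z,x)=\prod_{j\in A}\big(2^\ell\mathbf 1\{x^j\sim_\ell z^j\}-1\big),
\qquad \mathcal K_{A,\ell}=k_{A,\ell}-k_{A,\ell-1}.
\]
The function $k_{A,\ell}$ is the kernel of $P_A\Pi_\ell$, and
$\|k_{A,\ell}(z,\cdot)\|_2^2=(2^\ell-1)^{|A|}$. Moreover,
$\mathcal K_{A,\ell}(z,\cdot)$ is the image of $k_{A,\ell}(z,\cdot)$ under the
orthogonal projection $I-\Pi_{\ell-1}$. Hence, for bounded $g$,
\begin{equation}\label{eq:kernel}
\Delta_{A,\ell}\,g(z)=\EE\big[\mathcal K_{A,\ell}(z,\bar x)g(\bar x)\big],\qquad
\EE\big[\mathcal K_{A,\ell}(z,\bar x)^2\big]\le2^{r\ell}.
\end{equation}
This remains true for $\Delta_{\emptyset,0}:=P_\emptyset$ and
$\mathcal K_{\emptyset,0}:=1$.

Given $\beta\in(0,1)$, set
\begin{gather*}
T=\lceil\log_2(\mathscr L/\tau)\rceil,\qquad \tau_t=2^{T-t}\tau,\qquad
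\tau_{t,\ell}=2^{r\ell/2}\tau_t,\qquad
\Lambda=\ln\frac{nmT(n+1)^r2^{rT+1}}{\beta},\\
V_t=1352\cdot2^r\tau_t^2\big(1+4^{-a(T-t+1)}\sN\big)+2\rho^2+\varsigma^2,\qquad
\cQ_t=\lceil4V_t/\tau_t^2\rceil .
\end{gather*}
Let $\mathcal B$ be the least odd integer not below $8\Lambda$. The pairs
$(A,\ell)$ below range over $(\emptyset,0)$ and all pairs with $1\le|A|\le r$
and $1\le\ell\le T$.

For each component $g$, start from $g_0=0$. In round $t=1,\dots,T$, take
$\mathcal B$ fresh groups of $\cQ_t$ samples, shared by all components, and
proceed as follows.
\begin{enumerate}
\item For each $(A,\ell)$ and each cell of level $\ell$ in $[0,1]^A$, take $z$
with $z^A$ in that cell. In each group, average
$\mathcal K_{A,\ell}(z,\bar x)\,(y-g_{t-1}(\bar x))$. On this cell, let
$Y_{A,\ell}$ be $\Delta_{A,\ell}\,g_{t-1}(z)$ plus the median of the
$\mathcal B$ averages.
\item For each $(A,\ell)$, solve the finite linear program
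\begin{equation}\label{eq:sop}
\begin{aligned}
\min_u\ \|u\|\quad\text{s.t.}\quad
&u\in\cH_A\text{ is constant on cells of level }\ell,\\
&\|u-Y_{A,\ell}\|\le2\tau_{t,\ell}.
\end{aligned}
\end{equation}
Let $u_{A,\ell}$ be the minimizer of least $L^2$ norm, or zero if the program is
infeasible.
\item Put $g_t=\sum_{(A,\ell)}u_{A,\ell}$.
\end{enumerate}
The functions $g_T$, clipped to $[0,1]$, are the coordinates of the surrogates
$\tilde f_i$ in Definition~\ref{def:abs}. Finally, put
\begin{equation}\label{eq:delta}
\delta=13\,\sE+3\tau+\rho .
\end{equation}

\begin{definition}\label{def:test}
A function $\cS_i$ with constants $\gamma_i,\mu_i,\eta_i,\theta_i$ \emph{passes
the test} if \eqref{eq:apbf1} and \eqref{eq:apbf2} hold for all
$x_i,\hat x_i,\nu_i,d_i,\hat d_i$ and all $y\in X_i$ with
$\|y-\tilde f_i(x_i,\nu_i,d_i)\|\le\delta$.
\end{definition}

The test involves no unknown quantity.

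\section{Data-Driven Guarantee for APBF Construction}

The next theorem is our counterpart of \cite[Theorem 5.1]{Lav23}.

\begin{theorem}\label{thm:apbf}
Under Assumption~\ref{as:gain}, the construction of Section~\ref{sec:alg} uses
\begin{equation}\label{eq:Q}
\cQ=\mathcal B\sum_{t=1}^T\cQ_t\le
C_r\Big(\sN+T+\frac{\rho^2+\varsigma^2}{\tau^2}\Big)
\ln\frac{nm\mathscr L}{\tau\beta}
\end{equation}
samples, where $C_r$ depends only on $r$. On an event $\mathcal A$ of
probability at least $1-\beta$, the following hold for all subsystems.
\begin{itemize}
\item[(a)] $\|\tilde f_i-f_i\|\le\delta$.
\item[(b)] Every $\cS_i$ that passes the test is an APBF between $\hat\Xi_i$ and
$\Xi_i$, even if it is chosen after seeing the data.
\item[(c)] For each component $g$, the nonzero tables $u_{A,\ell}$ that form
$g_T$ have at most $2\sN+1$ entries in total, and none of them has
$A\ne\emptyset$ and $P_Ag=0$.
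\end{itemize}
\end{theorem}

\begin{proof}
Since $a\ge1/3$, the sums $\sum_t4^{-a(T-t+1)}$ and $\sum_t\tau^2/\tau_t^2$ are
at most $2$. This gives \eqref{eq:Q}. We show that, with probability at least
$1-\beta$, for all components and all $t=0,\dots,T$,
\begin{equation}\label{eq:ind}
|P_\emptyset(g-g_t)|\le3\tau_t,\qquad
\|P_A(g-g_t)\|\le13\,\tau_t\,\psi\big(L_A(g)/\tau_t\big)\quad(1\le|A|\le r).
\end{equation}
For $t=0$ this follows from $\tau_0\ge\mathscr L\ge1$ and \eqref{eq:blocks},
which gives $\|P_Ag\|\le L_A(g)=\tau_0\psi(L_A(g)/\tau_0)$. Now condition on the
first $t-1$ rounds, and suppose that \eqref{eq:ind} holds at $t-1$.

\emph{Step 1: the residual has small conditional second moments.} Let
$R_B=P_B(g-g_{t-1})$ and $R=\sum_{|B|\le r}R_B$. Fix $A$ with $|A|\le r$, and
fix $x^A$. Group the terms of $R$ according to $B\setminus A$. Each group has at
most $2^r$ terms. As a function of the remaining coordinates, the sum of a group
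lies in $\cH_{B\setminus A}$, so different groups are orthogonal. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cond}
\EE\big[R(\bar x)^2\mid\bar x^A\big]\le2^r\sum_{|B|\le r}\|R_B\|^2 .
\end{equation}
We have $\psi(s/b)\le b^{-a}\psi(s)$ for $b\ge1$, and $\tau_{t-1}=2\tau_t$. So
the induction hypothesis yields
\[
\sum_{|B|\le r}\|R_B\|^2\le169\,\tau_{t-1}^2\big(1+\sN_{L(g)}(\tau_{t-1})\big)
\le676\,\tau_t^2\big(1+4^{-a(T-t+1)}\sN\big).
\]
As $P_Bg_{t-1}=0$ for $|B|>r$, we also have $\|g-g_{t-1}-R\|\le\rho$. The noise
is conditionally centred, and therefore
\begin{equation}\label{eq:V}
\EE\big[(y-g_{t-1}(\bar x))^2\mid\bar x^A\big]\le V_t .
\end{equation}

\emph{Step 2: the medians are accurate.} The kernel
$\mathcal K_{A,\ell}(z,\bar x)$ depends on $\bar x$ only through $\bar x^A$. By
\eqref{eq:kernel} and \eqref{eq:V}, the averaged variable has mean
$\Delta_{A,\ell}(g-g_{t-1})(z)$ and variance at most $2^{r\ell}V_t$. By
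Chebyshev's inequality, a group average misses this mean by more than
$\tau_{t,\ell}$ with probability at most $1/4$. By Hoeffding's inequality, the
median does so with probability at most $e^{-\mathcal B/8}\le e^{-\Lambda}$. A
round computes at most $nm(n+1)^r2^{rT+1}$ medians. Thus, with conditional
probability at least $1-\beta/T$,
\begin{equation}\label{eq:acc}
\|Y_{A,\ell}-\Delta_{A,\ell}\,g\|\le\tau_{t,\ell}
\quad\text{for all $g$ and $(A,\ell)$.}
\end{equation}

\emph{Step 3: the programs restore \eqref{eq:ind}.} Under \eqref{eq:acc},
$\Delta_{A,\ell}\,g$ is feasible in \eqref{eq:sop}, so
$\|u_{A,\ell}-\Delta_{A,\ell}\,g\|\le3\tau_{t,\ell}$. This settles
$A=\emptyset$. If $\|\Delta_{A,\ell}\,g\|\le\tau_{t,\ell}$, then zero is
feasible and $u_{A,\ell}=0$.

Let $A\ne\emptyset$ and $s=L_A(g)/\tau_t\le2^T$. Let $\ell^*\le T$ be the
largest $\ell\in\N$ with $2^{\ell(r+2)/2}\le\max\{1,s\}$. For $\ell>\ell^*$ we
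have $2^{-\ell}L_A(g)<\tau_{t,\ell}$, so these levels do not contribute to
$g_t$. By \eqref{eq:blocks},
\[
\|P_A(g-g_t)\|\le3\tau_t\sum_{\ell=1}^{\ell^*}2^{r\ell/2}+2^{-\ell^*}L_A(g).
\]
If $s<1$, the right side equals $\tau_ts=\tau_t\psi(s)$. If $s\ge1$, then
$2^{r\ell^*/2}\le s^a$ and $2^{-\ell^*}\le2s^{a-1}$, so it is at most
$\big(3/(1-2^{-1/2})+2\big)\tau_ts^a\le13\,\tau_t\psi(s)$. This proves
\eqref{eq:ind} at $t$.

\emph{Step 4: conclusion.} Let $\mathcal A$ be the event that \eqref{eq:acc}
holds in every round. Summing over the first round in which it fails gives
$\PP(\mathcal A)\ge1-\beta$. On $\mathcal A$, summing \eqref{eq:ind} at $t=T$
over $A$ and adding the remainder gives $\|g-g_T\|\le\delta$. Clipping does not
increase the error, so (a) holds. Hence $y=f_i(x_i,\nu_i,d_i)$ is among the
points covered by the test, which gives (b). In the last round, a set
$A\ne\emptyset$ with $s<1$ contributes no entries, and one with $s\ge1$
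contributes at most $\sum_{\ell=1}^{\ell^*}2^{r\ell}\le2\psi(s)^2$. This gives
(c).
\end{proof}

The saving comes from \eqref{eq:cond}. The errors of the individual interactions
add up in the precision, but only their squares add up in the variance. We now
evaluate $\sN$ and $\sE$.

\begin{lemma}\label{lem:classes}
Let $h\in(0,1/2]$. In each case below, Assumption~\ref{as:gain} holds with
$\rho=0$, $\mathscr L\le C$, $\tau\le h$, $\sE\le Ch$ and the stated $\sN$. The
constant $C$ depends only on $r$, $L$ and, in case \textup{(ii)}, $\alpha$.
\begin{itemize}
\item[(i)] Each component is a sum of at most $K$ functions, each of at most $r$
coordinates, whose Lipschitz constants add up to at most $L$. Then
\[
\sN=CK^{\max\{1,2a\}}h^{-r},\qquad \ln(1/\tau)\le C\ln(K/h).
\]
\item[(ii)] We have $r\ge2$, each component satisfies $P_Ag=0$ for $|A|>r$, and
its $e$-th largest gain is at most $Le^{-\alpha}$, where $\alpha>1$ and
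$\alpha\ne1/a$. Then
\[
\sN=Ch^{-\max\{r,\,2a\alpha/(\alpha-1)\}},\qquad \ln(1/\tau)\le C\ln(1/h).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The operator $P_A$ annihilates a function of $x^S$ unless $A\subseteq S$,
and it multiplies Lipschitz constants by at most $2^{|A|}$. So at most $K'=2^rK$
gains are nonzero, and their sum is at most $\mathscr L:=\max\{1,3^rL\}$. By
$\psi(s)\le s^a$ and H\"older's inequality,
\[
\sE_{L(g)}(\tau)\le(\tau K')^{1-a}\mathscr L^a,\qquad
\sN_{L(g)}(\tau)\le(K')^{\max\{0,1-2a\}}(\mathscr L/\tau)^{2a}.
\]
Take $\tau=h^{(r+2)/2}/K'$.

(ii) Since $2a\alpha>1$, we have $\sN_{L(g)}(\tau)\le C\tau^{-2a}$. If
$a\alpha>1$, then $\sE_{L(g)}(\tau)\le C\tau^{1-a}$, and we take
$\tau=h^{(r+2)/2}$. If $a\alpha<1$, use $\psi(s)\le s^a$ for the
$\lceil\tau^{-1/\alpha}\rceil$ largest gains and $\psi(s)\le s$ for the others.
This gives $\sE_{L(g)}(\tau)\le C\tau^{1-1/\alpha}$, and we take
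$\tau=h^{\alpha/(\alpha-1)}$.
\end{proof}

\section{Compositional Construction of ABF for Interconnected dt-NCS}
\label{sec:comp}

We use the $\max$-type small-gain condition of \cite{Lav23} in its weighted
form: there are $\kappa_i>0$ and $\mu\in(0,1)$ with
\begin{equation}\label{eq:sg}
\mu_i\le\mu,\qquad\frac{\eta_i\kappa_j}{\gamma_j\kappa_i}\le\mu
\qquad\text{for all $i$ and all $j\ne i$.}
\end{equation}
Given such weights, put
\begin{equation}\label{eq:Vdef}
\cV(x,\hat x)=\max_i\frac{\cS_i(x_i,\hat x_i)}{\kappa_i},\qquad
\gamma=\min_i\frac{\gamma_i}{\kappa_i},\qquad
\theta=\max_i\frac{\theta_i}{\kappa_i}.
\end{equation}
The composition argument is that of \cite{SZ19,Lav23}.

\begin{theorem}\label{thm:comp}
On the event $\mathcal A$ of Theorem~\ref{thm:apbf}, if
$\cS_1,\dots,\cS_\cM$ pass the test and satisfy \eqref{eq:sg}, then $\cV$ is an
ABF between $\hat\Xi$ and $\Xi$ with constants $\gamma,\mu,\theta$.
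\end{theorem}

\begin{proof}
Each $\cS_i$ is an APBF by Theorem~\ref{thm:apbf}(b). By \eqref{eq:apbf1},
$\|x_j-\hat x_j\|^2\le\kappa_j\cV(x,\hat x)/\gamma_j$ for every $j$. This gives
$\gamma\|x-\hat x\|^2\le\cV(x,\hat x)$ and, by \eqref{eq:sg},
$\eta_i\|d_i-\hat d_i\|^2/\kappa_i\le\mu\cV(x,\hat x)$. Divide \eqref{eq:apbf2}
by $\kappa_i$ and maximize over $i$.
\end{proof}

A sample bound is useful only if the test can be passed. We show that every
Lipschitz certificate available to someone who knows the model passes it, with
slightly larger constants.

\begin{theorem}\label{thm:complete}
Let $(X_i^\circ,f_i^\circ)$ be $(\hat X_i,\mathcal P_i\circ f_i)$ for all $i$,
or $(X_i,f_i)$ for all $i$. Suppose that functions
$\cS_i:X_i\times X_i^\circ\to[0,\infty)$ satisfy Definition~\ref{def:apbf} with
$(X_i^\circ,f_i^\circ)$ in place of $(\hat X_i,\hat f_i)$, that \eqref{eq:sg}
holds, and that $\sqrt{\cS_i/(\kappa_i\gamma)}$ is $\omega$-Lipschitz in each
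argument. Choose $\zeta>0$ with $(1+\zeta)^2\mu<1$. Then, on $\mathcal A$, the
restrictions of the $\cS_i$ to $X_i\times\hat X_i$ pass the test with constants
that satisfy \eqref{eq:sg} for $(1+\zeta)^2\mu$. The resulting ABF has precision
\begin{equation}\label{eq:prec}
\max\big\{(1+\zeta)\sqrt{\theta/\gamma},\ (1+1/\zeta)\,\omega\,(3\delta+2\sigma)\big\}.
\end{equation}
\end{theorem}

\begin{proof}
On $\mathcal A$, every $y$ in Definition~\ref{def:test} lies within $2\delta$ of
$f_i(x_i,\nu_i,d_i)$. Also, $\hat f_i$ and $f_i^\circ$ differ by at most
$\delta+2\sigma$. With $b_i=\omega\sqrt{\kappa_i\gamma}\,(3\delta+2\sigma)$ we
obtain
\[
\sqrt{\cS_i\big(y,\hat f_i(\hat x_i,\nu_i,\hat d_i)\big)}\le
\sqrt{\cS_i\big(f_i(x_i,\nu_i,d_i),f_i^\circ(\hat x_i,\nu_i,\hat d_i)\big)}+b_i .
\]
For $s,b\ge0$ we have $s+b\le\max\{(1+\zeta)s,(1+1/\zeta)b\}$. So the test holds
with the constants
\[
\gamma_i,\qquad(1+\zeta)^2\mu_i,\qquad(1+\zeta)^2\eta_i,\qquad
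\max\{(1+\zeta)^2\theta_i,(1+1/\zeta)^2b_i^2\}.
\]
Apply Theorem~\ref{thm:comp} with the same weights.
\end{proof}

To reach every precision, we assume the incremental form of these hypotheses.

\begin{assumption}\label{as:sg}
The hypotheses of Theorem~\ref{thm:complete} hold for
$(X_i^\circ,f_i^\circ)=(X_i,f_i)$, with $\theta_i=0$ and $\cS_i(x_i,x_i)=0$.
\end{assumption}

This covers all networks with quadratic incremental certificates
$(x_i-x_i')^\top H_i(x_i-x_i')$ that satisfy \eqref{eq:sg} with $\theta_i=0$. In
particular, if each $f(\cdot,\nu)$ is $L_0$-Lipschitz with $0<L_0<1$, it holds
with $\cS_i=\|x_i-x_i'\|^2$, $\gamma_i=\kappa_i=\omega=1$ and
$\mu_i=\eta_i=\mu=L_0^2$.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{as:gain} and~\ref{as:sg} hold, and take $\sigma=\delta$.
With probability at least $1-\beta$, the test has a solution whose ABF gives an
$\eps$-abstraction with $\eps=5(1+1/\zeta)\,\omega\,\delta$. In particular,
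under Assumption~\ref{as:sg}, any $\eps,\beta\in(0,1/2]$ are attained with
\begin{equation}\label{eq:main}
\cQ=O\Big(K^{\max\{1,\,2r/(r+2)\}}\,\eps^{-r}\ln\frac{nmK}{\eps\beta}\Big)
\end{equation}
exact samples in case \textup{(i)} of Lemma~\ref{lem:classes}, and with
\[
\cQ=O\Big(\eps^{-\max\{r,\,2a\alpha/(\alpha-1)\}}\ln\frac{nm}{\eps\beta}\Big)
\]
exact samples in case \textup{(ii)}. The implied constants depend only on
$r,L,\mu,\omega$ and, in case \textup{(ii)}, $\alpha$.
\end{corollary}

\begin{proof}
The precision is \eqref{eq:prec} with $\theta=0$. The relation covers $X$,
because $\cS_i(x_i,\mathcal P_i(x_i))\le\omega^2\kappa_i\gamma\sigma^2\le b_i^2$.
For the sample sizes, insert Lemma~\ref{lem:classes} into \eqref{eq:delta} and
\eqref{eq:Q}, with $h$ a small multiple of $\eps$. In both cases $T=O(\sN)$.
\end{proof}

\begin{remark}\label{rem:source}
For comparison, consider \cite[Theorem 5.1]{Lav23} with uniform samples,
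disturbances of dimension $p_i$, and the quadratic APBF and constants of
\cite[Lemmas 5.2--5.4]{Lav23}. In the notation used there, its test is
$\xi^*_\cQ+\max_t\mathscr L_{\cH_t}\varkappa^{-1}(\eps_t)\le0$. On cubes of side
one, $\mathscr L_{\cH_t}\ge4\gamma_i$ and $\varkappa(s)\le s^{n_i+p_i}$. The
first scenario constraint gives $-\xi^*_\cQ\le\cS_i(\bar x_i,\hat x_i)$ for every
sample $\bar x_i$ and every $\hat x_i$. If the composed ABF has precision $\eps$
and its relation covers $X$, then some $\hat x_i$ has
$\cS_i(\bar x_i,\hat x_i)\le\kappa_i\theta\le\gamma_i\eps^2$. So the test forces
$\eps_t\le(\eps/2)^{2(n_i+p_i)}$. The sample-size rule requires
$(1-\eps_t)^\cQ\le\beta$, and hence
\[
\cQ\ge(1-\beta)\,(2/\eps)^{2(n_i+p_i)} .
\]
\end{remark}

\section{Lower Bounds on the Required Number of Data}

A \emph{procedure} is a measurable, possibly randomized, map from $\cQ\ge1$ exact
i.i.d.\ uniform samples to triples $(\hat X,\hat f,\mathscr R)$. It need not be
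compositional. By Definition~\ref{def:eps}, if one triple is an
$\eps$-abstraction of two networks with transition maps $f$ and $f'$, then
\begin{equation}\label{eq:two}
\|f-f'\|\le2\eps .
\end{equation}

Let $\lambda_1\ge\dots\ge\lambda_K>0$ with $\sum_e\lambda_e\le1/2$. Fix the
dimensions $n_i$ and the input sets. Let $\mathfrak F_\lambda$ be the class of
networks in which every component has $P_Ag=0$ for $|A|>r$ and has at most $K$
nonzero gains, the $e$-th largest being at most $\lambda_e$. These networks are
$\frac12$-Lipschitz, so Assumption~\ref{as:sg} holds with known certificates.
For $\tau\le1/2$ with $\sN_\lambda(\tau)\ge1$ we have $\tau\le\sE_\lambda(\tau)$.
Corollary~\ref{cor:main} then gives a procedure of precision
$O(\sE_\lambda(\tau))$ that uses $\sN_\lambda(\tau)$ samples, up to logarithmic
factors in $n$, $m$, $1/\tau$ and $1/\beta$. The next theorem is the converse.

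\begin{theorem}\label{thm:lower}
For every $r\ge2$ there is $c>0$ with the following property. Let $\lambda$ be
as above, $n\ge rK$ and $\tau>0$. If a procedure returns an $\eps$-abstraction
with probability at least $3/4$ for every network in $\mathfrak F_\lambda$, then
\[
\eps\ge c\,\sE_\lambda(\tau)\qquad\text{or}\qquad
\cQ\log_2^4(32\cQ)\ge c\,\sN_\lambda(\tau).
\]
This remains true if the procedure is told which coordinates interact.
\end{theorem}

\begin{proof}
Write $\sN=\sN_\lambda(\tau)$, $\sE=\sE_\lambda(\tau)$ and
$J=\lceil\log_2(16\cQ)\rceil$. We assume $\cQ J^4<c\,\sN$, with $c$ small in
terms of $r$, and prove $\eps\ge c\,\sE$. We plant a random sign in each
interaction and add a random Lipschitz function that hides the signs at the
sampled points.

\emph{Step 1: a family of bumps.} Identify the endpoints of $[0,1]$, and let
$\operatorname{dist}$ be the maximum distance on the resulting $r$-torus. For an
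integer $q\ge1$, consider the $2q$ arcs of length $1/q$ that start at $k/q$ or
at $(k+\frac14)/q$, $0\le k<q$. To an arc starting at $t_0$ attach the function
equal to $\sin(2\pi q(t-t_0))$ on the arc and zero elsewhere. Let $\Phi_q$ be
the set of $r$-fold tensor products of these functions. It has the following
properties.
\begin{itemize}
\item[(F1)] Each $\phi\in\Phi_q$ has range $[-1,1]$, zero integral in each
variable, Lipschitz constant at most $2\pi rq$, and $\|\phi\|_2^2\le q^{-r}$.
\item[(F2)] We have $\sum_\phi\phi^2\equiv1$, since $\sin^2+\cos^2=1$. At each
point at most $2^r$ of the $\phi$ are nonzero, so one has modulus at least
$2^{-r/2}$.
\item[(F3)] If $\operatorname{dist}(z,z')\ge1/q$, then $\phi(z)\phi(z')=0$.
\item[(F4)] A combination of the $\phi$ with coefficients in $[-1,1]$ has
supremum norm at most $2^r$ and Lipschitz constant at most $2^{r+1}\pi rq$.
\end{itemize}

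\emph{Step 2: a random network.} Put
$q_e=\lceil(\lambda_e/\tau)^{2/(r+2)}\rceil$ and $b_e=\lambda_e/q_e$.
Considering $\lambda_e\le\tau$ and $\lambda_e>\tau$ separately gives
$b_e\ge\frac12\tau\psi(\lambda_e/\tau)$. Also
$q_e^{r+2}\ge(\lambda_e/\tau)^2$. Thus
\begin{equation}\label{eq:b}
\sum_eb_e\ge\frac{\sE}{2},\qquad W:=\sum_eb_e^2\ge\frac{\tau^2\sN}{4},\qquad
b_e^2\le\tau^2q_e^r .
\end{equation}
Fix disjoint $r$-element sets $A_1,\dots,A_K$ and functions
$\phi_e\in\Phi_{q_e}$. Let the signs $\chi_e$ be uniform on $\{\pm1\}$, and let
the coefficients $\xi_{e,j,\phi}$ have density $\cos^2(\pi t/2)$ on $[-1,1]$,
all independent. With $c_0=1/(3\pi r)$ and $\vartheta=2^{-r-1}/J$, define
\[
g_e=c_0b_e\Big(\chi_e\phi_e+\vartheta\sum_{j=0}^{J-1}2^{-j}
\sum_{\phi\in\Phi_{2^jq_e}}\xi_{e,j,\phi}\,\phi\Big),\qquad
g(x)=\frac12+\sum_{e=1}^Kg_e(x^{A_e}).
\]
By (F1) and (F4), $g_e\in\cH_{A_e}$ has Lipschitz constant at most
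$3\pi rc_0b_eq_e=\lambda_e$, and
\begin{equation}\label{eq:close}
\|g_e-c_0b_e\chi_e\phi_e\|\le c_0b_e/2 .
\end{equation}
In particular $\|g_e\|\le\lambda_e$, so $g$ takes values in $[0,1]$. Let the
first coordinate of $f(\cdot,\nu)$ be $g$ for every $\nu$, and let all other
coordinates be $1/2$. This network belongs to $\mathfrak F_\lambda$.

Let $g$ and $g'$ be two functions of this form, with signs $\chi$ and $\chi'$.
If $\chi_e\ne\chi_e'$, then \eqref{eq:close} shows that the oscillation of
$g_e-g_e'$ (its maximum minus its minimum) is at least $2c_0b_e$. Oscillations
add over disjoint sets of variables. Hence
\begin{equation}\label{eq:sep}
\|g-g'\|\ge c_0\sum_eb_e\mathbf 1\{\chi_e\ne\chi_e'\}.
\end{equation}

Let $\bar x_{(1)},\dots,\bar x_{(\cQ)}$ be the sampled states, and put
$z_{e,k}=\bar x_{(k)}^{A_e}$. Given these states, the measurements are
equivalent to the vector
\begin{equation}\label{eq:data}
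\sum_e\chi_ev_e+\vartheta\,\Psi\xi\in\R^\cQ,\qquad
v_e=\big(b_e\phi_e(z_{e,k})\big)_k,
\end{equation}
where column $(e,j,\phi)$ of $\Psi$ is $(2^{-j}b_e\phi(z_{e,k}))_k$. By (F1) and
\eqref{eq:b}, $\EE\|v_e\|_2^2\le\cQ\tau^2$. Let
$Z_e=\min\{\|u\|_2^2:\Psi u=v_e\}$, with $Z_e=\infty$ if there is no solution.

\emph{Step 3: a small change of $\xi$ imitates a change of sign.} We claim that
there is an event $\mathcal G$, determined by the sampled states, with
\begin{equation}\label{eq:cost}
\PP(\mathcal G)\ge\frac78,\qquad
\EE[Z_e\mathbf 1_{\mathcal G}]\le2^{r+11}J^2\cQ/\sN\quad\text{for all }e .
\end{equation}
We take $c\le2^{-r-7}$, so that $2^{r+7}\cQ J\le\sN$.

\emph{Case 1: $b_e^2\le W/(32J)$ for all $e$.} Let $\Psi_0$ consist of the
columns with $j=0$. Then $G:=\Psi_0\Psi_0^\top=\sum_eG_e$, where
\[
(G_e)_{kk'}=b_e^2\,\Gamma_e(z_{e,k},z_{e,k'}),\qquad
\Gamma_e(z,z')=\sum_{\phi\in\Phi_{q_e}}\phi(z)\phi(z').
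\]
The $G_e$ are independent and positive semidefinite. By (F1)--(F3), $\Gamma_e$
equals one on the diagonal, is bounded by one in modulus, has zero integral in
each argument, and vanishes at distance at least $1/q_e$. Consequently
$\EE G_e=b_e^2I$, the off-diagonal entries of $\EE G_e^2$ vanish, and by
\eqref{eq:b},
\[
\EE G_e^2\preceq b_e^4\big(1+\cQ(2/q_e)^r\big)I
\preceq b_e^2\big(b_e^2+2^r\cQ\tau^2\big)I\preceq\frac{b_e^2W}{16J}\,I .
\]
For $s>0$, the inequality $e^{-sG_e}\preceq I-sG_e+s^2G_e^2/2$ therefore gives
\[
\EE e^{-sG_e}\preceq\exp\big(-sb_e^2+s^2b_e^2W/(32J)\big)I .
\]
By \cite[Theorem 3.6]{Tro12}, independent random symmetric matrices $M_e$
satisfy
$\PP\{\lambda_{\max}(\sum_eM_e)\ge t\}\le
e^{-st}\operatorname{tr}\exp(\sum_e\log\EE e^{sM_e})$
for all $t\in\R$ and $s>0$. Taking $M_e=-G_e$, $t=-W/2$ and $s=8J/W$ yields
\[
\PP\{\lambda_{\min}(G)\le W/2\}\le\cQ e^{-2J}\le1/8 .
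\]
On the complementary event $\mathcal G$ we have
$Z_e\le v_e^\top G^{-1}v_e\le2\|v_e\|_2^2/W$. So
$\EE[Z_e\mathbf 1_{\mathcal G}]\le8\cQ/\sN$.

\emph{Case 2: some index $*$ has $b_*^2>W/(32J)$.} By \eqref{eq:b},
$b_*^2\ge\tau^2\sN/(128J)$ and $q_*^r\ge\sN/(128J)\ge\cQ$. Let $j_k$ be the
least $j\in\N$ such that
$\operatorname{dist}(z_{*,k},z_{*,k'})\ge2^{-j}/q_*$ for all $k'\ne k$. For
$j\ge1$, a union bound and $r\ge2$ give
\[
\PP\{j_k\ge j\mid\bar x_{(k)}\}\le\min\big\{1,\cQ\,(4\cdot2^{-j}/q_*)^r\big\}
\le16\cdot4^{-j}.
\]
The final bound is trivial for $j=0$. The event
$\mathcal G=\{j_k<J\text{ for all }k\}$ thus fails with probability at most
$16\cQ4^{-J}\le1/8$, and
$\EE[4^{j_k}\mathbf 1\{j_k<J\}\mid\bar x_{(k)}]\le16J$.

On $\mathcal G$, (F2) and (F3) provide for each $k$ a column $(*,j_k,\phi)$ of
$\Psi$ whose only nonzero entry is the $k$-th, of modulus at least
$2^{-j_k-r/2}b_*$. Solving $\Psi u=v_e$ with these columns gives
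$Z_e\le2^rb_*^{-2}\sum_k4^{j_k}v_{e,k}^2$. As $v_{e,k}$ is a function of
$\bar x_{(k)}$,
\[
\EE[Z_e\mathbf 1_{\mathcal G}]\le2^r\cdot\frac{128J}{\tau^2\sN}\cdot16J\cdot\cQ\tau^2
=2^{r+11}J^2\cQ/\sN .
\]
This proves \eqref{eq:cost}.

\emph{Step 4: no sign can be guessed.} Let $p$ be the joint density of $\xi$.
The function $\sqrt p$ is Lipschitz, and its partial derivatives are orthogonal
in $L^2$, each of norm $\pi/2$. So the total variation distance between $p$ and
its translate by $u$ is at most
\[
\|\sqrt p(\cdot+u)-\sqrt p\|_2\le\|u\cdot\nabla\sqrt p\|_2=\tfrac\pi2\|u\|_2 .
\]
Condition on the sampled states and on all signs except $\chi_e$. If
$\Psi u=v_e$, changing $\chi_e$ from $-1$ to $1$ has the same effect on
\eqref{eq:data} as translating $\xi$ by $2u/\vartheta$. The two conditional laws
of the measurements are therefore at total variation distance at most
$\min\{1,\pi\sqrt{Z_e}/\vartheta\}$. By \eqref{eq:cost}, the expectation of this
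bound is at most
\[
\frac18+2^{r+1}\pi\sqrt{2^{r+11}J^4\cQ/\sN}\le\frac14
\]
for small $c$. Hence every guess of $\chi_e$ from the data is wrong with
probability at least $\frac12(1-\frac14)=\frac38$.

\emph{Step 5: conclusion.} Run the procedure. Let $\hat\chi$ be the first sign
vector, in a fixed order, for which the output is an $\eps$-abstraction of some
network of Step 2 with those signs. If there is none, choose $\hat\chi$
arbitrarily. When the procedure succeeds, \eqref{eq:two} and \eqref{eq:sep} give
$c_0\sum_eb_e\mathbf 1\{\hat\chi_e\ne\chi_e\}\le2\eps$. Taking expectations,
\[
\frac38\,c_0\sum_eb_e\le2\eps+\frac14\,c_0\sum_eb_e .
\]
By \eqref{eq:b}, $\eps\ge c_0\sE/32$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $r\ge2$, $n\ge rK$ and $\eps\le c/8$. A procedure that returns an
$\eps$-abstraction with probability at least $3/4$ for every network in
Lemma~\ref{lem:classes}\textup{(i)} with $L=1/2$ must satisfy
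\[
\cQ\log_2^4(32\cQ)\ge c'K^{2r/(r+2)}\eps^{-r},
\]
where $c'>0$ depends only on $r$. So both exponents in \eqref{eq:main} are
optimal for $r\ge2$.
\end{corollary}

\begin{proof}
Take $\lambda_1=1/4$ and $\lambda_2=\dots=\lambda_K=1/(4K)$. Then
$\mathfrak F_\lambda$ is contained in the stated class. With $h=8\eps/c$ and
$\tau=h^{(r+2)/2}/(4K)$, we have $\psi(\lambda_e/\tau)\ge h^{-r/2}$ for all $e$.
Thus $c\,\sE_\lambda(\tau)\ge ch/4>\eps$, while
$\sN_\lambda(\tau)\ge\psi(\lambda_1/\tau)^2=K^{2a}h^{-r}$. Apply
Theorem~\ref{thm:lower}.
\end{proof}

For $K=1$ and fixed $m$, the logarithm in \eqref{eq:main} is also necessary. The
argument is the classical one of unvisited cells; see \cite{BDKKW17} for the
logarithm in uniform recovery of a single function.

\begin{theorem}\label{thm:log}
Let $1\le r\le n$, $\beta\le1/2$ and $q=\lfloor1/(8\pi r\eps)\rfloor\ge2$.
Suppose that a procedure returns an $\eps$-abstraction with probability at least
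$1-\beta$ whenever every component is $\frac12$-Lipschitz and depends on at most
$r$ coordinates. Then
\[
\cQ\ge\frac{q^r}{2}\ln\frac{\lfloor n/r\rfloor q^r}{4\beta}.
\]
\end{theorem}

\begin{proof}
Fix $\lfloor n/r\rfloor$ disjoint $r$-element sets $A_e$. Let the $e$-th
coordinate of $f(x,\nu)$ be $\frac12+b\sum_\phi\chi_{e,\phi}\,\phi(x^{A_e})$,
and let the remaining coordinates be $\frac12$. Here $b=1/(4\pi rq)>\eps$, the
signs are independent and uniform, and $\phi$ ranges over the $q^r$ members of
$\Phi_q$ built from arcs starting at multiples of $1/q$. These are supported on
cubes with disjoint interiors, so the components are $\frac12$-Lipschitz.

By \eqref{eq:two}, an output is valid for at most one choice of signs. Let $Z$
count the pairs $(e,\phi)$ whose cube contains no sampled $\bar x^{A_e}$. Given
the data, the signs of these pairs are uniform, so $1-\beta\le\EE2^{-Z}$.
Multinomial counts are negatively associated, so the expectation of a product of
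nonnegative increasing functions of distinct counts is at most the product of
the expectations \cite{JP83}. The counts for different $e$ are independent. With
$p_0=(1-q^{-r})^\cQ\ge e^{-2\cQ/q^r}$, we get
\[
1-\beta\le(1-p_0/2)^{\lfloor n/r\rfloor q^r}.
\]
Since $-\ln(1-\beta)\le2\beta$, this forces $p_0\lfloor n/r\rfloor q^r\le4\beta$.
\end{proof}

These lower bounds concern i.i.d.\ uniform data. They make no claim about
experiments at states chosen by the designer.

\section{Case Study: Room Temperature Network}

We compare the bounds analytically for $\cM$ rooms with normalized temperatures
$x_i\in[0,1]$ and dynamics
\[
x_i(k+1)=F_i(x_i(k),\nu_i(k))+\sum_{j\ne i}F_{ij}(x_i(k),x_j(k)).
\]
The cooling laws $F_i$ and the exchange laws $F_{ij}$ are unknown and may be
nonlinear. Suppose that, for each room, their Lipschitz constants add up to at
most a known $L$. Suppose also that the network maps $X$ into itself and is
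$L_0$-Lipschitz with $L_0<1$, so that Assumption~\ref{as:sg} holds. We fix $m$,
$L$ and $L_0$, and use exact samples.

If any two rooms may exchange heat, Remark~\ref{rem:source} gives at least
$(1-\beta)(2/\eps)^{2\cM}$ samples for the scenario test of \cite{Lav23}. In
contrast, \eqref{eq:main} with $K=\cM$ and $r=2$ gives
\[
\cQ=O\Big(\cM\,\eps^{-2}\ln\frac{\cM}{\eps\beta}\Big).
\]

Next, suppose it is known that the $e$-th strongest exchange of each room has
Lipschitz constant $O(e^{-\alpha})$ with $\alpha>2$. Apart from the set $\{i\}$,
the term $F_{ij}$ contributes only to the gains of $\{j\}$ and $\{i,j\}$. So
Lemma~\ref{lem:classes}(ii) applies, and
$O(\eps^{-2}\ln\frac{\cM}{\eps\beta})$ samples suffice, although the graph may
be complete and the ranking of the neighbours is unknown.

For the circular topology of \cite{Lav23}, the same bound follows from
\eqref{eq:main} with $K=3$ and $r=2$, without knowing the order of the rooms.
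Remark~\ref{rem:source} gives at least of order $\eps^{-6}$ there, even when the
order is known. Our constants are large and have not been optimized, so these
comparisons concern growth rates.

\section{Conclusion}

Under known bounds on the interaction gains and an incremental small-gain
condition with Lipschitz certificates, the exponent of $1/\eps$ in the cost of a
compositional abstraction is set by the order of the interactions. The number of
neighbours enters polynomially, and an unknown topology costs only logarithmic
factors. For order $r\ge2$, the pair $(\sN_\lambda,\sE_\lambda)$ describes what
uniform i.i.d.\ samples can achieve on each class $\mathfrak F_\lambda$ with
$n\ge rK$, up to constants and logarithms. We leave open the exact logarithmic
factors for general profiles, the corresponding description for $r=1$, and data
taken along trajectories.

\end{document}
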